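# The price of a corrupted episode: tight dependence on horizon, actions and states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much regret one corrupted episode causes in the model of corruption-robust reinforcement learning of Lykouris, Simchowitz, Slivkins and Sun. With $S$ states per step, $A$ actions and horizon $H$, the answer is $\kappa=\sqrt{H^3S\min\{A,H\}}$. We give an algorithm whose regret over $K$ episodes is $\widetilde O(\kappa C+\mathrm{poly}(S,A,H)\sqrt K)$, where the number $C$ of corrupted episodes is unknown. We also show that no algorithm with a polynomial second term improves $\kappa$ by a factor $S^{\Omega(1)}$. For stationary dynamics with $A\le\min\{S,H\}$, the answer is $H\sqrt{SA}$. Earlier bounds on this coefficient were $H$ from below and $SA\cdot\mathrm{poly}(H)$ from above.

## 1 Introduction

In episodic reinforcement learning (RL), an agent interacts with an unknown Markov decision process (MDP) for $K$ episodes of $H$ steps. Lykouris, Simchowitz, Slivkins and Sun [LSSS21] asked what can be learned when an adversary replaces the rewards and transitions of $C$ episodes. Their adversary knows the algorithm and the past, but moves before the agent draws its coins for the episode.

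It is now known that corruption adds a term linear in $C$ to the regret [WDZ22]. We call the coefficient of $C$ the *price* of a corrupted episode. The price decides how much contamination an agent can survive: a guarantee with price $\kappa$ says nothing once a fraction $H/\kappa$ of the episodes is corrupted.

In multi-armed bandits, randomization makes the price independent of the number of arms. In RL, the known algorithms pay a multiple of $SA$, while the known lower bound in this model is $H$. Finding the right lower bound is the last of the open questions in [LSSS21].

### 1.1 Our contribution

We close this gap in all three parameters. Among algorithms whose remaining regret is $\mathrm{poly}(S,A,H)\sqrt K$, the optimal price is as follows, up to logarithms and a factor $S^{o(1)}$. The lower bounds take $H$ at least polylogarithmic in $S$, and $A,H$ at most polynomial in $S$.

| Nominal MDP | Optimal price |
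|---|---|
| step-dependent, $A\le H$ | $H^{3/2}\sqrt{SA}$ |
| step-dependent, $A\ge H$ | $H^2\sqrt S$ |
| stationary, $A\le\min\{S,H\}$ | $H\sqrt{SA}$ |

In the first and third rows, the price equals the coefficient of $\sqrt K$ in the minimax regret without corruption [AOM17, ZCLD24]. In the second row the two differ. Actions beyond the first $H$ slow down learning, but do not make corruption more harmful.

**Our techniques.** A corrupted episode spoils $H$ transitions but only one trajectory, so we compare models by the total variation between whole trajectories. The main step describes this distance, up to a logarithm, by truncated sums of nonnegative per-step costs (Lemma 5.2). The costs do not depend on the policy, so evidence about one policy transfers to another. A counting argument shows that the transfer loses only the square root of the number of state-action pairs, with no further polynomial in $H$.

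The lower bound hides the true MDP behind a fixed decoy. Its first stage concentrates the adversary's probability mass on the states of the optimal policy, gaining a factor close to $\sqrt S$. Its second stage spends that mass to conceal rare good actions, gaining another $\sqrt{H\min\{A,H\}}$.

**Scope.** Our results are statistical, and the algorithm is not computationally efficient. Its $\sqrt K$ term has a large polynomial coefficient, although Corollary 2.2 avoids paying this in uncorrupted runs.

### 1.2 Related work

**Corruption-robust RL.** The bounds of [LSSS21] are multiplicative in $C$. Chen, Du and Jamieson [CDJ21] used policy elimination to get an additive $C^2$. The closest result to ours is by Wei, Dann and Zimmert [WDZ22], with regret $\mathrm{poly}(H)\cdot\widetilde O(\sqrt{SAK}+S^2A+SAC)$. We use their method for adapting to unknown $C$. Jin et al. [JLR+23] extend additive bounds to adversarial rewards.

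Wu et al. [WYDW21] obtain price $\widetilde O(HSA)$ for stationary MDPs and known $C$. Their matching lower bound uses a stronger adversary, who sees the learner's actions before deciding to corrupt. Zhang et al. [ZCZS21] tolerate a constant fraction of corruption, given an exploratory reset distribution.

**Adversarial transitions.** Exponential lower bounds are known when every episode may be corrupted [TWYS21] and for mixtures of MDPs [KECM21]. Algorithms with regret exponential in $H$ exist for arbitrary transitions [SLM26, WJSZ26]. These have price $O(H)$, so our lower bound must limit $K$.

**Error amplification.** Misspecified and corrupted linear bandits lose the square root of the dimension [DKWY20, LSW20, LTWW24]. Those results do not apply here, since occupancy measures are unknown and the learner sees whole trajectories. Our search loop and one-step deviations follow OLIVE [JKA+17], whose robust analysis also loses a square root. Our estimator is that of Yatracos [Yat85]. Lemma 5.2 is in the spirit of bounds by Hellinger processes [KLS86].

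## 2 Preliminaries and main results

**MDPs and policies.** There are $S$ states, $A\ge2$ actions and $H$ steps, with rewards in $[0,1]$. Episodes start at a fixed state; one extra state and step simulate a random start. The learner replaces each reward $r$ by a Bernoulli($r$) bit, which changes no value. The *outcome* $y_h$ of step $h$ consists of this bit and the next state.

A *model* $M$ specifies a distribution $M(\cdot\mid z)$ on outcomes for each index $z$. The index of step $h$ is $z_h=(h,x_h,a_h)$ for *step-dependent* models. It is $z_h=(x_h,a_h)$ for *stationary* models, the case treated in [LSSS21]. The number of indices is $Z=SAH$ or $Z=SA$ respectively.

A policy $\pi$ is a sequence of randomized Markov decision rules $\pi_h(a\mid x)$. We write $V^{M,\pi}$ for its value, $M^\pi$ for the law of its trajectory, and $M^\pi_h$ for the law of its first $h$ steps.

**Model with adversarial corruptions.** There is an unknown nominal model $M^\star$. In episode $k$ the learner announces a distribution $\boldsymbol\pi_k$ over policies. Knowing this and the past, the adversary either leaves $M_k=M^\star$ or corrupts the episode by choosing any step-dependent MDP $M_k$. The learner then draws $\pi_k\sim\boldsymbol\pi_k$ and observes one trajectory in $M_k$. The number of corrupted episodes is $C$.

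**Regret.** As in [LSSS21],
$$\mathrm{Regret}=\sum_{k\le K}\Big(\max_\pi V^{M_k,\pi}-V^{M_k,\boldsymbol\pi_k}\Big).$$
For the upper bound we normalize values. Let $v^M(\pi)=V^{M,\pi}/H$, $v^\star=\max_\pi v^{M^\star}(\pi)$ and $\Delta(\pi)=v^\star-v^{M^\star}(\pi)$. Note that $|v^M(\pi)-v^{M'}(\pi)|\le\mathrm{TV}(M^\pi,M'^\pi)$.

Fix $\delta\in(0,1/2)$ and put $\iota=\ln(2SAHK/\delta)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\widetilde O$ hides powers of $\iota$. The *nominal regret* is $\mathrm{Reg}=\sum_k\Delta(\pi_k)$. By Azuma's inequality, with probability $1-\delta/4$,
$$\mathrm{Regret}\le H\big(\mathrm{Reg}+C+O(\sqrt{K\iota})\big).\tag{2.1}$$

**Main results.** Define
$$\kappa=H\min\{\sqrt Z,\ H\sqrt S\}.$$

**Theorem 2.1 (Upper bound).** *Algorithm 2 does not know $C$ and, with probability $1-\delta$, satisfies*
$$\mathrm{Regret}\le\widetilde O\Big(\kappa\,C+\kappa\,(SAH)^5\sqrt K\Big).$$

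**Corollary 2.2 (Uncorrupted runs).** *Suppose some algorithm has regret at most $U_0$ with probability $1-\delta$ when $C=0$. Then there is one algorithm with both of the following guarantees, each with probability $1-O(\delta)$.*

- *If $C=0$, its regret is at most $U_0+\widetilde O(H\sqrt K+\mathrm{poly}(S,A,H))$.*
- *For every $C$, its regret is at most $O(U_0)+\widetilde O(\kappa C+\mathrm{poly}(S,A,H)\sqrt K)$.*

For example, one may take the minimax rate $U_0=\widetilde O(\sqrt{H^3SAK})$ of [ZCLD24].

**Theorem 2.3 (Lower bound).** *For every $\gamma\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $S$. Let $A\ge2$, $H\ge\log_2^5S$, $C\ge1$ and $K\le S^{c\log S/\log\log S}$. In the stationary case, assume also that $A\le\min\{S,H\}$. Then for every algorithm, even one that knows $C$, there are a nominal MDP and an oblivious adversary corrupting at most $C$ episodes such that*
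$$\mathbb E[\mathrm{Regret}]\ge\min\{HK/8,\ S^{-\gamma}\kappa\,C\}.$$

Take $A$, $H$ and $K$ polynomial in $S$. Under the hypotheses of Theorem 2.3, the minimax regret is then $\kappa C\cdot S^{\pm o(1)}$ throughout the range $(SAH)^5\sqrt K\le C\le HK/\kappa$.

## 3 Our algorithm: REPLAY

The algorithm eliminates policies in phases. Within a phase it collects *probes*, which are policies on which two models that fit the data disagree. It replays all probes in random order, so the adversary cannot target one of them. Corruption may add useless probes, but it never removes a useful one.

For sufficiently large absolute constants $c_0$ and then $c_1$, set
$$\Gamma=c_0\iota^3\kappa/H,\qquad J_0=\lceil c_0SAH\iota^2\rceil,\qquad J=2J_0+1,$$
$$\nu=c_1JS^3A^{5/2}H^2\sqrt{K\iota},\qquad\theta_0=J\nu.$$

**Comparing models.** Fix a compact set $\Pi^+$ of policies that we are willing to play, and a finite set $\Psi\subseteq\Pi^+$ of probes. A pair $(\pi,h)$ *extends* $\psi\in\Psi$ if $\pi\in\Pi^+$ and $\pi$ has the same decision rules as $\psi$ before step $h$. Define
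$$\mathrm{dist}_\Psi(M,M')=\sup\big\{\mathrm{TV}(M_h^\pi,M_h'^\pi):(\pi,h)\text{ extends some }\psi\in\Psi\big\},$$
with $\mathrm{dist}_\emptyset=0$. This pseudometric grows with $\Psi$. Since $(\psi,H)$ extends $\psi$, it controls the whole trajectory of every probe.

**Estimation.** For each $\psi\in\Psi$ and each $(h,x,a)$, choose a *helper*. This is a policy $\pi$ that maximizes $\pi_h(a\mid x)$ subject to $(\pi,h)$ extending $\psi$. Call the maximum $\mu_{\psi,h,x,a}$. The subroutine $\mathrm{ESTIMATE}(\Psi,n)$ plays $n$ episodes, each with the helper of an independent, uniformly random tuple $(\psi,h,x,a)$.

Let $\mathcal E_h$ be the family of events $\{\sum_{i\le h}g(z_i,y_i)>0\}$, where $g$ is any real function. For $E\in\mathcal E_h$, let $N_{\psi,h,x,a}(E)$ count the episodes in which this tuple was drawn, $(x_h,a_h)=(x,a)$, and $E$ occurred. If $(\pi,h)$ extends $\psi$, put
$$\hat p(\psi,\pi,h,E)=\frac{|\Psi|HSA}{n}\sum_{x,a}\frac{\pi_h(a\mid x)}{\mu_{\psi,h,x,a}}\,N_{\psi,h,x,a}(E),\tag{3.1}$$
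where $0/0=0$. The subroutine returns a model $\widehat M$ that minimizes the supremum of $|\widehat M^\pi(E)-\hat p(\psi,\pi,h,E)|$ over all these arguments.

**Algorithm 1: $\mathrm{ELIM}(\theta)$.** Let $\eta_\ell=2^{-\ell}$. For $\ell\le0$, let $\Pi_\ell$ contain all policies. Run phases $\ell=1,2,\dots$ as follows.

1. Set $\Pi^+=\Pi_{\ell-3}$, $\varepsilon=\eta_\ell/(48\Gamma)$ and $n=\lceil6\theta/(J\varepsilon)\rceil$. Let $\Psi$ consist of any one policy of $\Pi_{\ell-1}$.
2. Run $J$ rounds. In each, compute $\widehat M=\mathrm{ESTIMATE}(\Psi,n)$. Look for a model $M$ and a policy $\pi\in\Pi_{\ell-1}$ with
$$\mathrm{dist}_\Psi(M,\widehat M)\le2\varepsilon\quad\text{and}\quad|v^M(\pi)-v^{\widehat M}(\pi)|>\eta_\ell/8.$$
If there is such a pair, add its policy to $\Psi$.
3. Compute $\widehat M=\mathrm{ESTIMATE}(\Psi,Jn)$ and set
$$\Pi_\ell=\Big\{\pi\in\Pi_{\ell-1}:v^{\widehat M}(\pi)\ge\max_{\pi'\in\Pi_{\ell-1}}v^{\widehat M}(\pi')-\tfrac32\eta_\ell\Big\}.$$

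**Unknown corruption.** The outer loop is a version of COBE [WDZ22], which builds on the subsampling of [LMP18]. Let $U=c_2\Gamma\iota$ for a large absolute constant $c_2$.

**Algorithm 2: REPLAY.** Start with $\theta=\theta_0$ and run epochs as follows.

1. Start fresh copies $i=0,\dots,\lceil\log_2K\rceil$ of $\mathrm{ELIM}(2\theta)$.
2. Give each episode to copy $i$ with probability $\alpha_i\propto2^{-i}$. Let $G_i$ be that copy's total reward divided by $H\alpha_i$.
3. As soon as $G_j-G_i>6\cdot2^jU\theta$ for some $i<j$, double $\theta$ and begin a new epoch.

## 4 Our analytical framework

The analysis needs one structural property. A model that fits all earlier probes may be wrong about a new policy, but only rarely by a factor of more than $\Gamma$.

**Definition 4.1.** The model class has *amplification* $(\Gamma,J_0)$ if the following holds for every $M^\star$, every $\eta>0$, every $\xi\ge1/(16K)$ and every $\Pi^+\supseteq\{\Delta\le2\eta\}$. Any sequence of policies and models $(\psi_j,M_j)$ with
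$$\Delta(\psi_j)\le\eta,\qquad\mathrm{TV}(M_j^{\psi_j},M^{\star\psi_j})\ge\xi,\qquad\mathrm{dist}_{\{\psi_1,\dots,\psi_{j-1}\}}(M_j,M^\star)\le\xi/\Gamma$$
has length at most $J_0$.

We assume this property in the present section and prove it in Section 5.

### 4.1 Accuracy of the estimates

**Lemma 4.2.** *With probability $1-\delta/4$, every completed call $\mathrm{ESTIMATE}(\Psi,n)$ satisfies*
$$\mathrm{dist}_\Psi(\widehat M,M^\star)\le2(C'+\nu)/n,$$
*where $C'$ is the number of its episodes that were corrupted.*

*Proof.* The events in $\mathcal E_h$ are homogeneous halfspaces in dimension $2SZ$, on a domain of at most $(2SA)^H$ trajectories. Sauer's lemma gives $\ln|\mathcal E_h|\lesssim S^2AH^2\iota$. There are at most $K$ calls, and always $|\Psi|\le J+1$. By Azuma's inequality and a union bound, every count $N_{\psi,h,x,a}(E)$ is within $O(SH\sqrt{AK\iota})$ of the sum of its conditional means.

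The helper is drawn after $M_k$ is chosen. Hence the contribution of episode $k$ to (3.1) has conditional mean exactly $M_k^\pi(E)/n$. The ratios in (3.1) are at most one, so for all arguments
$$|\hat p(\psi,\pi,h,E)-M^{\star\pi}(E)|\le(C'+\nu)/n.$$
The minimizer $\widehat M$ satisfies the same bound.

It remains to check that $\mathcal E_h$ attains the total variation between any two models $M,M'$. If their entries are positive, take $g=\ln(M/M')$. Otherwise, first mix both with a sufficiently small amount of the uniform distribution. This preserves every strict inequality between the likelihoods of the finitely many trajectories. ∎

### 4.2 Regret with a bound on the corruption

**Proposition 4.3.** *Let $\theta\ge\theta_0$. On the event of Lemma 4.2, the nominal regret of $\mathrm{ELIM}(\theta)$ is at most $U\theta$ for as long as it has seen at most $\theta$ corrupted episodes.*

*Proof.* We prove by induction over completed phases that
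$$\{\Delta\le\eta_\ell\}\subseteq\Pi_\ell\subseteq\{\Delta\le2\eta_\ell\}.\tag{4.1}$$
This is clear for $\ell\le0$. In phase $\ell$, call a round *clean* if it contains at most $2\theta/J$ corrupted episodes. At least $J_0+1$ rounds are clean. Since $\nu\le\theta/J$, each clean round has $\mathrm{dist}_\Psi(\widehat M,M^\star)\le\varepsilon$.

Suppose a clean round adds $\pi$. Both $M$ and $\widehat M$ are within $3\varepsilon$ of $M^\star$, and one of them misjudges the value of $\pi$ by more than $\xi=\eta_\ell/16$. We have $3\varepsilon=\xi/\Gamma$, $\Delta(\pi)\le4\eta_\ell$ and $\Pi^+\supseteq\{\Delta\le8\eta_\ell\}$. By Definition 4.1, at most $J_0$ clean rounds add a policy.

So some clean round adds nothing. In that round, every model within $\varepsilon$ of $M^\star$ agrees with $\widehat M$ on the values of $\Pi_{\ell-1}$ up to $\eta_\ell/8$. Every such model therefore agrees with $M^\star$ up to $\eta_\ell/4$. This conclusion persists as $\Psi$ grows.

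The estimate in Step 3 is within $2(\theta+\nu)/(Jn)\le\varepsilon$ of $M^\star$. Its estimated gaps are thus within $\eta_\ell/2$ of the true gaps, which proves (4.1).

Every helper of phase $\ell$ lies in $\Pi_{\ell-3}$, so it has $\Delta\le16\eta_\ell$. The phase lasts at most $2Jn\le14\theta/\varepsilon$ episodes and costs $O(\Gamma\theta)$. At most $1+\log_2K$ phases start. ∎

### 4.3 Regret with unknown corruption

**Proposition 4.4.**  *With probability $1-\delta/2$, REPLAY has $\mathrm{Reg}\lesssim\iota^2U(C+\theta_0)$.*

*Proof.* Let $\mathrm{Reg}_i$ be the nominal regret of copy $i$ after $t$ episodes of an epoch. Note that $2^{-i-1}\le\alpha_i\le2^{-i}$. The variable
$$\mathbf 1\{\text{copy }i\text{ plays}\}\,\big(\text{return}/H+\Delta(\pi_k)\big)$$
has conditional mean $\alpha_iv^\star$ in an uncorrupted episode. In a corrupted episode its mean differs from this by at most $\alpha_i$. By Azuma's inequality, with probability $1-\delta/4$, in all epochs copy $i$ sees at most $\alpha_iC+\theta_0$ corrupted episodes, and at all times
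$$\big|G_i-tv^\star+\mathrm{Reg}_i/\alpha_i\big|\le C+2^{i+1}\theta_0.\tag{4.2}$$

Let $j^\star\ge0$ be the least index with $2^{j^\star}\theta\ge C$. By Proposition 4.3, $\mathrm{Reg}_j\le2U\theta$ for all $j\ge j^\star$.

If $j^\star=0$, then (4.2) gives $G_j-G_i\le2^j\theta(2U+4)$ for all $i<j$, and the epoch never ends. Hence there are $O(\iota)$ epochs, and always $\theta\le\max\{\theta_0,2C\}$.

Now let $i<j^\star$. Before the last episode of an epoch, the pair $(i,j^\star)$ has not triggered Step 3. By (4.2), $\mathrm{Reg}_i\lesssim2^{j^\star}U\theta\le2UC$. Summing over $O(\iota)$ copies in each of $O(\iota)$ epochs proves the claim. ∎

## 5 Instantiation to tabular MDPs

### 5.1 A counting lemma

Write $u\wedge u'$ for the coordinatewise minimum.

**Lemma 5.1.** *Let $\beta\in(0,1]$, $N=D\lceil\log_2(2D/\beta)\rceil$ and $R^2>32N(1+\ln2N)$. Suppose that vectors $u_j,f_j\in[0,1]^D$ satisfy*
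$$\langle u_j,f_j\rangle\ge\beta,\qquad\langle u_i\wedge u_j,f_j\rangle\le\langle u_j,f_j\rangle/R\quad\text{for all }i<j.$$
*Then the sequence has fewer than $2N$ terms.*

*Proof.* Suppose it has $2N$ terms. Let $I_j=\{x:u_j(x)>\beta/(2D)\}$. For $x\in I_j$, the *cell* of $(j,x)$ consists of $x$ and the interval $(2^{-r-1},2^{-r}]$ containing $u_j(x)$. There are at most $N$ cells. Let $n_j(x)$ count the indices $i<j$ for which $(i,x)$ has the same cell.

At most $N$ indices $j$ have $n_j(x)=0$ for some $x\in I_j$. For any other $j$, put $a=\langle u_j,f_j\rangle$. The coordinates outside $I_j$ contribute at most $a/2$, so by Cauchy–Schwarz
$$\frac{a^2}4\le\sum_{x\in I_j}\frac1{n_j(x)}\cdot\sum_{x\in I_j}n_j(x)u_j(x)^2f_j(x)^2.$$
The second factor is at most $4\sum_{i<j}\langle u_i\wedge u_j,f_j\rangle^2\le8Na^2/R^2$. Thus $\sum_{x\in I_j}1/n_j(x)\ge R^2/(32N)$.

Summing over at least $N$ such indices gives at least $R^2/32$. But each cell contributes at most $1+\ln2N$ to this sum, a contradiction. ∎

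### 5.2 Total variation between trajectories

For a nonnegative cost $e$ on indices, define
$$\Phi_\pi(e)=\mathbb E_{M^{\star\pi}}\min\Big\{1,\sum_{h\le H}e(z_h)\Big\}.$$
Given a model $M$, let $\bar M=(M+M^\star)/2$. For $t\in(0,1]$, and with $0/0=0$, put
$$\chi(z,y)=\frac{M(y\mid z)-M^\star(y\mid z)}{M(y\mid z)+M^\star(y\mid z)},\qquad e_t(z)=\sum_y\bar M(y\mid z)\min\Big\{1,\frac{\chi(z,y)^2}{t^2}\Big\}.$$

**Lemma 5.2.** *For every policy $\pi$,*
$$\sup_{0<t\le1}t\,\Phi_\pi(e_t)\ \lesssim\ \mathrm{TV}(M^\pi,M^{\star\pi})\ \lesssim\ \sum_{i\ge0}2^{-i}\,\Phi_\pi(e_{2^{-i}}).$$

We use two classical inequalities. Let a martingale start at $0$, end at $X$, and have square function $\Sigma$, the root of the sum of its squared increments. Then $\mathbb P[\Sigma\ge u]\lesssim\mathbb E|X|/u$ [Bur66], and $\mathbb E|X|\le c_D\,\mathbb E\Sigma$ for an absolute constant $c_D\ge1$ [Dav70].

We also use an elementary fact. If $w_1,\dots,w_H\in[0,1]$ are adapted, with conditional means $\bar w_h$, then
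$$\mathbb E\min\Big\{1,\sum_hw_h\Big\}\asymp\mathbb E\min\Big\{1,\sum_h\bar w_h\Big\}.\tag{5.1}$$
To see this, call either side $F$ and stop when its partial sum reaches $1$. Stopping occurs with probability at most $F$. The two stopped sums have the same expectation, which is at most $2F$. So the other side is at most $3F$.

*Proof of Lemma 5.2.* Let $\mathbb Q=(M^\pi+M^{\star\pi})/2$. Let $\mathcal F_h$ be generated by the first $h$ steps and the next action. Write the densities of $M^\pi$ and $M^{\star\pi}$ on $\mathcal F_h$, relative to $\mathbb Q$, as $1+X_h$ and $1-X_h$. Then $X$ is a $\mathbb Q$-martingale in $[-1,1]$ with $X_0=0$, and $\mathrm{TV}=\mathbb E_{\mathbb Q}|X_H|$.

Put $\chi_h=\chi(z_h,y_h)$. By Bayes' rule,
$$\mathbb Q(y_h\mid\mathcal F_{h-1})=\bar M(y_h\mid z_h)(1+X_{h-1}\chi_h),\qquad X_h-X_{h-1}=\frac{\chi_h(1-X_{h-1}^2)}{1+X_{h-1}\chi_h}.$$
Let $\sigma$ be the first $h$ with $|X_h|>1/2$, or $H$ if there is none. For $h\le\sigma$, the following hold with factors in $[1/2,3/2]$:

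- $|X_h-X_{h-1}|$ is comparable to $|\chi_h|$;
- the conditional law of $y_h$ is comparable to $\bar M(\cdot\mid z_h)$;
- $M^{\star\pi}$ is comparable to $\mathbb Q$ on $\mathcal F_{h-1}$.

Let $\Sigma$ be the square function of $X$ stopped at $\sigma$. We claim that
$$\mathbb E_{\mathbb Q}\min\Big\{1,\frac{\Sigma^2}{t^2}\Big\}\asymp\mathbb E_{\mathbb Q}\min\Big\{1,\sum_{h\le\sigma}e_t(z_h)\Big\}\asymp\mathbb E_{M^{\star\pi}}\min\Big\{1,\sum_{h\le\sigma}e_t(z_h)\Big\}.\tag{5.2}$$
The first relation follows from the first two comparisons and (5.1), with $w_h=\mathbf 1\{h\le\sigma\}\min\{1,\chi_h^2/t^2\}$. For the second, write the truncated sum as the sum of its increments. The $h$-th increment is nonnegative, $\mathcal F_{h-1}$-measurable, and zero unless $h\le\sigma$. The third comparison applies to each increment.

*Lower bound.* By Burkholder's inequality, the left side of (5.2) is
$$\int_0^1\mathbb Q[\Sigma\ge t\sqrt x]\,dx\lesssim\mathrm{TV}/t.$$
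By Doob's inequality, $M^{\star\pi}[\sigma<H]\le2\,\mathbb Q[\max_h|X_h|>1/2]\le4\,\mathrm{TV}$. Together these give $\Phi_\pi(e_t)\lesssim\mathrm{TV}/t$.

*Upper bound.* Since $|X_H|\le2|X_\sigma|$, Davis's inequality gives
$$\mathrm{TV}\le2c_D\,\mathbb E_{\mathbb Q}\Sigma\le2c_D\,\mathbb E_{\mathbb Q}\min\{\Sigma,4c_D\}+\tfrac12\mathbb E_{\mathbb Q}\Sigma^2.$$
As $\mathbb E_{\mathbb Q}\Sigma^2=\mathbb E_{\mathbb Q}X_\sigma^2\le\mathrm{TV}$, we get $\mathrm{TV}\lesssim\mathbb E_{\mathbb Q}\min\{\Sigma,1\}$. Finally,
$$\min\{\Sigma,1\}\le\sum_{i\ge0}2^{-i}\mathbf 1\{\Sigma\ge2^{-i}\}\le\sum_{i\ge0}2^{-i}\min\{1,4^i\Sigma^2\},$$
and (5.2) completes the proof. ∎

### 5.3 Bounding the amplification

**Proposition 5.3.** *Tabular models have amplification $(\Gamma,J_0)$.*

*Proof.* Fix a sequence as in Definition 4.1. All probabilities below are under $M^\star$.

**Case 1: $\Gamma=c_0\iota^3\sqrt Z$.** Apply Lemma 5.2 to $M_j$. In its upper bound, the terms after the first $O(\iota)$ contribute at most $\xi/2$. So there is a scale $t$ whose cost $e^j$ satisfies $t\,\Phi_{\psi_j}(e^j)\gtrsim\xi/\iota$. Its lower bound gives $t\,\Phi_{\psi_i}(e^j)\lesssim\xi/\Gamma$ for $i<j$. Therefore
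$$\Phi_{\psi_j}(e^j)\gtrsim\xi/\iota,\qquad\Phi_{\psi_i}(e^j)\lesssim(\iota/\Gamma)\,\Phi_{\psi_j}(e^j).\tag{5.3}$$

The truncation makes $\Phi$ nonlinear, and we linearize it with one more index. Let $s_j(z)$ be the least power of $2$ that is at least $\max\{e^j(z),1/H\}$. It takes at most $1+\log_2H$ values. Let $\tau_j$ be the first step at which the running sum of $e^j$ reaches $1$, or $H$ if there is none. Then $\sum_{h\le\tau_j}s_j(z_h)\le6$ on every trajectory. Define
$$u_j(z,s)=\frac s6\,\mathbf 1\{s_j(z)=s\}\ \mathbb E^{\psi_j}\sum_{h\le\tau_j}\mathbf 1\{z_h=z\},\qquad f_j(z,s)=\min\{1,e^j(z)/s\}.$$
These vectors have entries in $[0,1]$, and
$$\langle u_i,f_j\rangle=\frac16\,\mathbb E^{\psi_i}\sum_{h\le\tau_i}\min\{s_i(z_h),e^j(z_h)\}.$$
This is always at most $\Phi_{\psi_i}(e^j)$. For $i=j$ it is at least $\Phi_{\psi_j}(e^j)/6$. By (5.3), Lemma 5.1 applies with $D=O(Z\iota)$, $N=O(Z\iota^2)$ and $R\asymp\Gamma/\iota$. The length is less than $2N\le J_0$.

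**Case 2: $\Gamma=c_0\iota^3H\sqrt S$.** Let $u_{j,h}$ be the law of $x_h$ under $\psi_j$. Let $f_{j,h}(x)$ be the total variation between the outcome distributions of $M_j$ and $M^\star$ at step $h$ and state $x$, averaged over the action of $\psi_j$. Coupling the trajectories step by step gives $\xi\le\sum_h\langle u_{j,h},f_{j,h}\rangle$. Assign to each $j$ a step $h$ whose term is at least $\xi/H$.

Let $i<j$ be assigned the same step $h$. Define a policy $\pi$ as follows.

- Before step $h$, follow $\psi_i$.
- At step $h$ in state $x$, follow $\psi_j$ with probability $\min\{1,u_{j,h}(x)/u_{i,h}(x)\}$, and otherwise act optimally. The choice is arbitrary where $u_{i,h}(x)=0$.
- After step $h$, act optimally.

The suboptimality of a policy is the expected sum of the nonnegative gaps $V^\star_h(x_h)-Q^\star_h(x_h,a_h)$ along its trajectory. Hence $\Delta(\pi)\le\Delta(\psi_i)+\Delta(\psi_j)\le2\eta$, and $(\pi,h)$ extends $\psi_i$.

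If two joint laws are within $\varepsilon$ in total variation, their conditional laws are within $2\varepsilon$ on average under either marginal. Applying this to the outcome of step $h$ under $\pi$ gives
$$\langle u_{i,h}\wedge u_{j,h},f_{j,h}\rangle\le2\xi/\Gamma\le(2H/\Gamma)\,\langle u_{j,h},f_{j,h}\rangle.$$
Lemma 5.1, with $D=S$ and $R=\Gamma/(2H)$, shows that each step is assigned $O(S\iota)$ times. The length is $O(HS\iota)\le J_0$. ∎

*Proof of Theorem 2.1.* Combine Propositions 4.4 and 5.3 with (2.1), using $HU=\widetilde O(\kappa)$ and $\theta_0=\widetilde O((SAH)^5\sqrt K)$. ∎

*Proof of Corollary 2.2.* Write the nominal regret bound of REPLAY over $K'\le K$ episodes as $a(C+b\sqrt{K'})$, where $a=\widetilde O(\kappa/H)$ and $b\ge2$ is polynomial. Give each episode to REPLAY with probability $\alpha=(ab)^{-2}$, and otherwise to the given algorithm. Let $\mathrm{Reg}_1$ and $\mathrm{Reg}_2$ be their nominal regrets.

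With high probability, REPLAY receives at most $2\alpha K+O(\iota)$ episodes, and we run it with this horizon. At most $2\alpha C+O(\iota)$ of them are corrupted. Hence $\mathrm{Reg}_1\le2\alpha aC+O(\sqrt K+ab\iota)$.

Let $G_1,G_2$ be the importance-weighted normalized rewards of the two algorithms. As in (4.2), for some $\Theta=O(\sqrt{K\iota}/\alpha)$,
$$\big|G_1-G_2-\mathrm{Reg}_2/(1-\alpha)+\mathrm{Reg}_1/\alpha\big|\le2C+\Theta.$$
If $G_1-G_2$ ever exceeds $2U_0/H+2\Theta$, switch permanently to a fresh copy of REPLAY.

When $C=0$, we have $\mathrm{Reg}_2\le U_0/H+\Theta/2$ with high probability, so no switch occurs and the first bound follows. In general, the display bounds $\mathrm{Reg}_2$ up to the switch, and Theorem 2.1 covers the rest. ∎

## 6 Lower bound on all algorithms

An adversary who corrupts each episode with probability $\epsilon$ can only add trajectories. To make $M^\star$ look like a decoy $Q$, it needs $(1-\epsilon)M^\star\le Q$ on the trajectories that the learner is likely to produce. We arrange this while $M^\star$ has a much better policy than $Q$.

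### 6.1 The construction

Fix integers $n>d\ge1$, $L\ge m\ge1$ and $B\ge1$, and a power of two $q$. Put
$$T=(n-d)nd,\qquad\lambda=\frac q{4dT},\qquad p=\frac1{\sqrt{mL}},\qquad\phi_i=20pB\lambda^{i-n},\qquad\epsilon=\phi_d.$$
Assume that $\lambda\ge1$, $20pB\le1/100$, $m\le A-1$ and $H_1:=Td\log_2q+L\le H/2$. Unused actions behave like action $0$.

**The decoy $Q$.** An episode has three stages.

1. *Dials.* The state holds $n$ dials, each a pair $(u,v)\in\mathbb F_q^2$, initially $(0,0)$. Let $\mathcal G$ be the polynomials over $\mathbb F_q$ of degree at most $d$ with zero constant term. To *move* a dial, the learner names some $g\in\mathcal G$, one bit per step, with the bits stored in the state. Then $u'$ is drawn uniformly, and the dial becomes $(u',\,v+g(u')-g(u))$. A *sweep* moves each dial once, and a *block* consists of $d$ sweeps. The blocks are numbered $d+1,\dots,n$, so there are $T$ moves.

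2. *Gambles.* The dials are frozen, and a status starts as *open*. At each of $L$ steps, while the status is open, the learner passes or takes one of $m$ gambles. A gamble changes the status to *won* with probability $p$ and to *lost* with probability $9p$.

3. *Payment.* Each of the last $H_2=H-H_1$ steps pays $1$ if the status is won. There are no other rewards.

Under $Q$, every policy wins with probability at most $1/10$.

**The nominal MDP.** The *secret* has two independent parts. The first is a list of independent uniform polynomials $f_1,\dots,f_n\in\mathcal G$. The second marks each pair of a step and a gamble as *safe*, independently with probability $p$.

Dial $i$ is *aligned* if $v=f_i(u)$. When a misaligned dial moves, at most $d$ values of $u'$ align it. Indeed, they are roots of $v+g(u')-g(u)-f_i(u')$, which is nonzero at $u'=u$.

The model $M^\star$ differs from $Q$ in two ways.

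- Suppose a misaligned dial moves in block $j$ while $r$ dials are aligned. The *level* of this move is $i=\min\{r+1,j\}$. The probability of each aligning $u'$ is multiplied by $1-\phi_i$. The other values share the removed mass equally, so their probabilities are multiplied by at most $1+2d\phi_i/q$.
- A safe gamble taken with all dials aligned is *effective*. It wins with probability $p$ and otherwise leaves the status open. Its likelihood ratios to $Q$ are at most $(1-p)/(1-10p)\le1+10p$.

Naming $f_i$ whenever dial $i$ moves keeps every dial aligned. Suppose the learner does so, and then takes a safe gamble when there is one and passes otherwise. Since $mp\le1$, averaging over the secret, each open step wins with probability
$$p\big(1-(1-p)^m\big)\ge mp^2/2=1/(2L).$$
The marks of different steps are independent, so the optimal value satisfies
$$\mathbb E\,V^\star\ge(1-e^{-1/2})H_2\ge0.39H_2.\tag{6.1}$$

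### 6.2 Ordinary histories

Call a partial episode *ordinary* if it satisfies two conditions:

- every completed block has a sweep at whose end at most $d$ dials are aligned;
- fewer than $B$ safe gambles have been taken.

Prefixes of ordinary histories are ordinary.

**Lemma 6.1.** *Run any strategy that is independent of the secret in $Q$. The episode fails to be ordinary with probability at most*
$$\zeta=n\big(n(d+1)/q\big)^{d^2}+10^{-B}.$$

*Proof.* The trajectory is independent of the secret. If the first condition fails, we can choose a block, and $d$ dials in each of its sweeps, such that all $d^2$ chosen moves end aligned. There are at most $n\cdot n^{d^2}$ choices. Fix one.

Call a chosen move *fresh* if its $u'$ is nonzero and differs from the $u'$ of all earlier chosen moves of that dial. The values of $f_i$ at up to $d$ distinct nonzero points are independent and uniform. Given the trajectory, all chosen moves therefore end aligned with probability at most $q^{-\#\mathrm{fresh}}$. Each chosen move fails to be fresh with conditional probability at most $d/q$. Hence $\mathbb E\,q^{-\#\mathrm{fresh}}\le((d+1)/q)^{d^2}$.

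For the second condition, reveal whether a gamble is safe when it is taken. Each gamble is safe with probability $p$ and independently closes the status with probability $10p$. From any history, another safe gamble occurs with probability at most $p/(p+10p(1-p))\le1/10$. So $B$ of them occur with probability at most $10^{-B}$. ∎

### 6.3 The attack

We first allow corrupted episodes to use a hidden memory.

**Lemma 6.2.** *For each secret there is an environment $N$ with at most $Y=(n+1)(B+1)+1$ memory states such that $(1-\epsilon)M^\star+\epsilon N$ and $Q$ give the same likelihood to every ordinary history.*

*Proof.* Let $i^\star$ be the maximum of $d$ and the levels of all earlier moves that aligned a misaligned dial. Regard the gambling stage as block $n+1$. We claim that an ordinary history in block $j$, with $r$ aligned dials, satisfies
$$i^\star\ge\min\{r,j-1\}.\tag{6.2}$$
This is trivial if the right side is at most $d$. Otherwise, at some moment of block $j-1$ at most $d<r$ dials were aligned. A later move raised their number from $r-1$ to $r$, and its level was at least $\min\{r,j-1\}$.

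After $t$ moves and $s$ effective gambles, define the *reserve*
$$w=\phi_{i^\star}\Big(1-\frac t{2T}\Big)-10ps.$$
Initially $w=\epsilon$. On an ordinary history, effective gambles are possible only when $i^\star=n$, by (6.2), and then $w=10p(B-s)$. So $w$ is positive on ordinary histories, and nonnegative one step later.

Consider a step from an ordinary history. Let $\rho$ be the likelihood ratio $M^\star/Q$ of its outcome, and let $w'$ be the new reserve. Then
$$(1-w)\rho\le1-w'.\tag{6.3}$$
There are four cases.

- A move of level $i$ aligns a misaligned dial. Then $\rho=1-\phi_i$ and $w'\le\max\{w,\phi_i\}$.
- Such a move fails to align it. By (6.2), $i\le i^\star+1$, so $\rho-1\le2d\lambda\phi_{i^\star}/q=\phi_{i^\star}/(2T)=w-w'$.
- The step is an effective gamble. Then $\rho-1\le10p=w-w'$.
- In all other cases, $\rho=1$ and $w'\le w$.

The environment $N$ starts *active* and may become *passive*, after which it follows $M^\star$. While active, it remembers $(i^\star,s)$. It produces an outcome $y$ and stays active with probability $Q(y)\,w'/w$. It produces $y$ and becomes passive with probability
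$$Q(y)\,\frac{1-w'-(1-w)\rho}{w}.$$
These numbers sum to one, because $\sum_yQ(y)\rho=1$. On ordinary histories they are nonnegative by (6.3). Wherever they fail to define a distribution, $N$ becomes passive before moving.

Count uncorrupted episodes as passive. By induction, the mixture gives an ordinary history $\tau$ likelihood $Q(\tau)\,w$ jointly with being active, and $Q(\tau)(1-w)$ jointly with being passive. The sum is $Q(\tau)$. ∎

**Removing the memory.** The model requires each corrupted episode to be an MDP. We achieve this with a one-time pad. Add to the state a register in $\mathbb Z_Y$, which $Q$ and $M^\star$ redraw uniformly at every step.

For each corrupted episode, the adversary draws an independent uniform pad for every step after the first. It writes the memory of $N$, plus the pad of that step, into the register. Given the pads, this is a step-dependent MDP, since subtracting the pad recovers the memory. Averaged over the pads, the registers are independent uniform variables, which can be regarded as the learner's own coins. So Lemmas 6.1 and 6.2 still hold. The number of states at each step is at most $3Yq^{2n+d}$.

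**Proposition 6.3.** *If $K\zeta\le1/100$, then for every algorithm and every $C\ge1$, some secret and some oblivious adversary with budget $C$ force*
$$\mathbb E[\mathrm{Regret}]\ge\frac H8\min\Big\{K,\Big\lfloor\frac C{100\epsilon}\Big\rfloor\Big\}.$$

*Proof.* Call the minimum $K'$. Corrupt each of the first $K'$ episodes independently with probability $\epsilon$, stopping if the budget runs out. By Markov's inequality, the budget interferes with probability at most $0.01$.

Without the budget, Lemma 6.2 shows that every transcript consisting of ordinary episodes has the same probability as under $Q$. By Lemma 6.1, the total variation between the two transcript laws, averaged over the secret, is at most $K\zeta\le0.01$.

The learner therefore collects expected reward at most $0.12K'H_2$ in these episodes. By (6.1), the benchmark earns at least $(1-\epsilon)\cdot0.39K'H_2$. Since $\epsilon\le0.01$ and $H_2\ge H/2$, the difference is at least $K'H/8$. Later episodes contribute nonnegative regret. ∎

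### 6.4 Proof of Theorem 2.3

Let $W$ be large, put $\Lambda=\log_2W$, and let $\Lambda^5\le\bar H\le H$. We build an instance with at most $W$ states per step and $H_1\le\bar H/2$.

Fix an integer $b\ge2$ with $(b-1)^2/(2b(b+1))>1/2-\gamma/4$. Let $q$ be the power of two in $[\Lambda^{5b},2\Lambda^{5b})$, and set
$$d=\Big\lfloor\frac\Lambda{(2b+2)\log_2q}\Big\rfloor,\quad n=bd,\quad B=\lceil\Lambda^2\rceil,\quad L=\lfloor\bar H/4\rfloor,\quad m=\min\{A-1,L\}.$$
For large $W$ we have the following.

- The dial stage lasts $Td\log_2q\le\Lambda^4\le\bar H/4$ steps, and $20pB=O(\Lambda^{-1/2})\le1/100$.
- Since $3Y\le q^d$, there are at most $q^{(2b+2)d}\le W$ states per step.
- Since $4dT\le\Lambda^5\le q^{1/b}$, we have $\lambda^{n-d}\ge q^{(b-1)^2d/b}\ge W^{1/2-\gamma/4}$.
- Since $n(d+1)\le\Lambda^2\le q^{1/5}$, we have $\zeta\le\exp(-\Omega_\gamma(\Lambda^2/\log\Lambda))$.

Consequently
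$$\frac1\epsilon=\frac{\lambda^{n-d}\sqrt{mL}}{20B}\ge W^{1/2-\gamma/2}\sqrt{\bar H\min\{A,\bar H\}}.\tag{6.4}$$

In the step-dependent case, take $W=S$ and $\bar H=H$. Then $H/\epsilon\ge S^{-\gamma/2}\kappa$.

In the stationary case, take $A'=\min\{A,\lfloor S^{1-\gamma/2}\rfloor\}$, $\bar H=\max\{A',\lceil\log_2^5S\rceil\}$ and $W=\lfloor S/\bar H\rfloor\ge S^{\gamma/3}$. Put the step number into the state, and stop counting when payment begins. This makes $M^\star$ stationary, with at most $W(H_1+1)\le S$ states. By (6.4), $H/\epsilon\ge S^{-3\gamma/4}H\sqrt{SA}/2$.

In both cases, $K\zeta\le1/100$ if $c$ is small enough. Proposition 6.3 now proves the theorem. ∎

## 7 Conclusions

The price of a corrupted episode is $\sqrt{H^3S\min\{A,H\}}$, up to logarithms and a factor $S^{o(1)}$. Correspondingly, learning from polynomially many episodes breaks down when the corrupted fraction reaches about $(SH\min\{A,H\})^{-1/2}$.

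Three questions remain open. We do not know whether this price can be attained in polynomial time. We have not determined the minimax regret when $C$ is within a polynomial factor of $\sqrt K$. Finally, our bounds do not match for stationary MDPs with $A>\min\{S,H\}$.
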